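# Point, Norm, and Distance Estimation Under Increments and Pointwise Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that signals on $\{1,\dots,N\}$ are built from zero by $m$ operations of two kinds: adding a positive integer to one component, and taking the pointwise maximum of two earlier signals. Linear sketches support the first operation and max-stable sketches the second. We ask whether one small sketch can support both, in any order. The Count-Min sketch supports both, but it needs about $\sqrt N$ counters to make its error small relative to the $F_2$-norm.

We give a sketch of $\tilde O(\epsilon^{-2})$ bits that estimates every component within $\epsilon\|f\|_2$. With it, a max-stable sketch can be maintained approximately under increments, and the $F_\alpha$-norm can be estimated within $1\pm\epsilon$ in $\tilde O(\epsilon^{-2}N^{\max(0,1-2/\alpha)})$ bits for every fixed $\alpha>0$. Increments alone already require this power of $N$. The hidden factors are polylogarithmic in $m$ and the other parameters. We assume a known bound on $m$, shared random bits that are not charged to the sketch, and operations chosen independently of those bits. Adding two finished sketches is not among the operations.

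## 1 Introduction

Suppose that a network operator wants the peak load of each IP address over a sequence of measurement intervals. If $f_s(i)$ is the number of bytes sent by address $i$ in interval $s$, the peaks form the dominant signal $\max_s f_s$. Stoev, Hadjieleftheriou, Kollios and Taqqu [18] estimate its norms with the *max-stable sketch*, whose registers have the form

$$E(f)=\max_i f(i)Z(i). \tag{1}$$

The $Z(i)$ are independent standard $\alpha$-Fréchet variables, that is, $\mathbb P\{Z(i)\le x\}=e^{-x^{-\alpha}}$ for $x>0$.

This sketch must be given the totals $f_s(i)$, whereas a router sees individual packets. As the companion report [19] points out, a register cannot follow an additive update. If all additions precede all maxima, a linear sketch for each interval repairs this. Often, however, the two operations alternate. The operator may add up each customer's daily peaks and then ask for the worst month. The load in an address's $r$ busiest intervals obeys a recurrence that alternates the two operations throughout. Vector clocks in distributed systems evolve by exactly these operations.

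Formally, a *history* is a sequence of at most $m$ nodes. Each node $v$ carries a signal $f_v$ of one of the forms

$$f_v=0,\qquad f_v=f_u+\Delta e_i,\qquad f_v=f_u\vee f_{u'}.$$

Here the parents $u,u'$ are earlier nodes, $\Delta\in\{1,\dots,M\}$, $e_i$ is the $i$-th unit vector, and $\vee$ is the pointwise maximum. We call the last two operations an *increment* and a *merge*. A node may be used as a parent many times.

The sketch at $v$ must be computed from the sketches of its parents, the operation, and shared random bits. The bounds $m$ and $M$ are known. The history is not known in advance, but it is independent of the random bits. We write $\|f\|_\alpha=(\sum_i f(i)^\alpha)^{1/\alpha}$ for the $F_\alpha$-norm, and

$$N_\alpha=N^{\max(0,\,1-2/\alpha)}.$$

The notation $\tilde O$ hides powers of $\log(mNM/(\epsilon\delta))$ and constants depending on $\alpha$, where $\delta$ is the failure probability.

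Our question is how much space the merges add to the cost of handling increments. We show that, up to polylogarithmic factors, they leave the dependence on $N$ unchanged. Point estimates with error $\epsilon\|f\|_2$ take $\tilde O(\epsilon^{-2})$ bits (Theorem 1). A register (1) and the $F_\alpha$-norm each take $\tilde O(\epsilon^{-2}N_\alpha)$ bits (Theorems 2 and 3). We know of no earlier treatment of this question. The best method we can derive from earlier work for general histories has the factor $N^{1-1/\alpha}$ when $\alpha>1$, which is $\sqrt N$ for the energy (Section 4).

Our sketch uses no cancellation. It keeps lower bounds for a few items and drops those that grow too slowly relative to a clock. Two ingredients make this compatible with merges. The first is a system of random thresholds that retains a large item however its increments are spread over time. The second is a clock that jumps forward when a merge brings in too many recent items, and yet stays within a logarithmic factor of $\|f\|_2^2$ or below it.

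## 2 Related Work

Cormode and Muthukrishnan [10] introduced dominance norms. For increments alone, the AMS sketch [1] estimates the energy, and CountSketch [8] gives point estimates with error $\epsilon\|f\|_2$. Both use random signs, and neither offers an operation for maxima. Andoni, Krauthgamer and Onak [3] and Andoni [2] reduce norm estimation to point estimation by random scaling, and we use this reduction. To obtain the factor $\epsilon^{-2}$ we use multilevel Monte Carlo [14]. Woodruff, Xie and Zhou [22] recently applied such telescoping to Andoni's linear sketch.

Sums of maxima have been studied before. Cohen and Geri [9] sample from them with their SumMax sketch, on the way to concave functions of the frequencies. Cormode and Muthukrishnan [12] estimate the second moment of the degrees in a multigraph stream in about $\sqrt N$ space. Their entries arrive in arbitrary order, so that problem is not covered by ours.

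Counting an item from a random starting point is the idea of sample-and-hold [13]. Dropping items that grow too slowly appears in lossy counting [17] and pick-and-drop sampling [6]. Jayaram, Woodruff and Zhou [16] use related sampling to find heavy hitters for general $F_\alpha$-norms. Braverman, Chestnut, Ivkin and Woodruff [5] use the second moment as a clock. These algorithms process a single sequence of increments. Finally, our proof of Lemma 3 follows the idea of sketch switching [4], in which an estimator is retired as soon as it influences the run.

## 3 The Clocked Sketch

Fix $\epsilon,\delta\in(0,1/2]$. Let $n$ be the least positive integer with

$$2^n\ge100(n+1)(mNM/\delta)^2,$$

so that $n=O(\log(mNM/\delta))$, and put $\Lambda=2n$.

A *cell* is an interval of integers $[a2^j,(a+1)2^j)$ with $a\ge0$ and $0\le j\le n$. Its *end* is $(a+1)2^j$. If a cell $Q$ has length $|Q|\ge2$, then $Q^-$ denotes its left half.

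We use two Chernoff bounds for a sum $X$ of independent variables with values in $[0,1]$:

$$\mathbb P\{X\ge2a\}\le e^{-a/3}\ \text{ if }\mathbb EX\le a,\qquad \mathbb P\{X\le a/2\}\le e^{-a/8}\ \text{ if }\mathbb EX\ge a. \tag{2}$$

### 3.1 Random Thresholds

An item will stay in the sketch while its count in some cell reaches that cell's threshold. Low thresholds must be rare, so that few items stay. A large item must nevertheless meet its thresholds along a whole chain of nested cells. The next lemma gives both properties.

**Lemma 1.** *For every cell $P$ there is a random function $t$ from the cells $Q\subseteq P$ to $(0,\infty]$ with the following properties, where $A=O(n^3)$.*

*(a) $\mathbb E\,t(Q)^{-2}\le A|P|/|Q|$ for every $Q$.*

*(b) For each probability measure $\mu$ on $P$, with probability at least $1-e^{-\Lambda}$ there is a point $z\in P$ such that $\mu(Q)\ge t(Q)$ for all cells $Q$ with $z\in Q\subseteq P$.*

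*Proof.* Put $D=24n(n+1)$ and $R=12nD$, so that $(n+1)R/D^2=1/2$. A *walk* starts at a cell and repeatedly moves to a uniformly random half, until it reaches a single point.

Generation $0$ consists of $R$ independent walks from $P$. For $k<n$, each walk of generation $k$ launches $R$ independent walks of generation $k+1$ from every cell that it visits, including its first. Define

$$t(Q)=\frac{D^k}{2}\cdot\frac{|Q|}{|P|},$$

where $k$ is the earliest generation that visits $Q$. If no walk visits $Q$, put $t(Q)=\infty$.

(a) Generation $k$ has at most $R((n+1)R)^k$ walks, and each visits at most one cell of a given length $q$. Hence

$$\sum_{|Q|=q}t(Q)^{-2}\le4R\Big(\frac{|P|}{q}\Big)^2\sum_{k\ge0}\Big(\frac{(n+1)R}{D^2}\Big)^k=8R\Big(\frac{|P|}{q}\Big)^2.$$

By symmetry, the $|P|/q$ terms on the left have the same law. This gives (a) with $A=8R$.

(b) Let $\sigma(Q)=\mu(Q)|P|/|Q|$. Along a walk, $\sigma$ is a martingale that at most doubles in one step.

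We proceed in stages. Stage $k$ begins at a cell $Q_k$ with $D^k\le\sigma(Q_k)<2D^k$, together with $R$ unexamined walks of generation $k$ that start there. Initially $Q_0=P$.

Follow one of these walks. Stop with a *loss* when $\sigma<D^k/2$. Otherwise stop with a *win* when $\sigma\ge D^{k+1}$ or a single point is reached. The stopped value is less than $2D^{k+1}$, so optional stopping gives

$$D^k\le D^k/2+2D^{k+1}\,\mathbb P\{\text{win}\}.$$

Each walk therefore wins with probability at least $1/(4D)$, and all $R$ lose with probability at most $e^{-3n}$.

Every cell $Q$ on a winning walk, down to the stopping cell, has $\sigma(Q)\ge D^k/2$ and is visited by generation $k$. Thus it satisfies $\mu(Q)\ge t(Q)$. If the stopping cell is a point, we are done. Otherwise it is a proper subcell of $Q_k$ with $D^{k+1}\le\sigma<2D^{k+1}$. We take it as $Q_{k+1}$, together with the walks that the winning walk launches there.

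There are at most $n+1$ stages, so the failure probability is at most $(n+1)e^{-3n}\le e^{-\Lambda}$. $\square$

### 3.2 Construction

The sketch consists of an integer *clock* $\tau$ and a collection of *tables*. A table belongs to a cell $P$ and exists while $\tau\in P$. It holds a list of items. For each listed item $i$ it has a counter $\hat c(i,Q)$ for every cell $Q$ with $\tau\in Q\subseteq P$. Missing counters are read as zero.

For each table and each item $i$, the shared random bits supply a *tolerance* $b(i)>0$ and a copy $t_i$ of the function in Lemma 1. All these choices are independent, and they are the same at every node. The thresholds of the table are

$$\theta_i(Q)=\frac{b(i)}{4(n+1)}\,t_i(Q^-),\qquad Q\subseteq P,\ |Q|\ge2,$$

with $\theta_i(Q)=\infty$ when $|Q|=1$. There are two kinds of tables.

* Every cell $P$ has a *clock table*, in which $4b(i)^2$ is uniform on $\{1,\dots,|P|\}$.
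* Every cell $P=[0,2^j)$ also has an *answer table*, in which $b(i)^2=\epsilon^2|P|/(4(n+1))$.

In both cases

$$\mathbb E\,b(i)^{-2}\le\frac{4(n+1)}{\epsilon^2|P|}. \tag{3}$$

The zero signal has clock $0$ and empty tables. The other sketches are computed by Algorithm 1.

> **Algorithm 1: Increment or merge**
>
> 1. *Increment $(i,\Delta)$:* in every table of the parent, list $i$ and add $\Delta$ to all its counters. Then increase $\tau$ by one.
>    *Merge:* take the larger clock and the maximum of corresponding counters.
> 2. Discard the tables and counters of cells that do not contain $\tau$. Cells that newly contain $\tau$ start with empty tables and zero counters.
> 3. A cell $P\ni\tau$ *fires* if its clock table has at least $8\Lambda$ items with $\hat c(i,P)\ge b(i)$. If any cell fires, move $\tau$ to the end of the longest one and apply Step 2 again.
> 4. In each table, remove every item $i$ for which $\hat c(i,Q)<\theta_i(Q)$ for all its counters.

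Let $\tau_v^-$ be the clock at node $v$ after Step 1, and let $\tau_v$ be its final value. An increment applied to node $u$ has the *stamp* $\tau_u$. Along a directed path of the history, clocks never decrease and stamps strictly increase. All stamps on a path ending at $v$ are less than $\tau_v^-$.

Let $c_v(i,Q)$ be the largest total, over paths ending at $v$, of the increments to $i$ that are stamped in $Q$. By induction over the nodes,

$$\hat c(i,Q)\le c_v(i,Q) \tag{4}$$

in every table at $v$. Moreover, $c_v(i,Q)=f_v(i)$ whenever $Q$ contains $[0,\tau_v^-)$.

**Lemma 2.** *Fix a table with cell $P$, a node $v$ and an item $i$. Suppose that all clock values are prescribed independently of this table's random choices, and that $\tau_v^-\in P$. With probability at least $1-e^{-\Lambda}$,*

$$\hat c(i,P)>c_v(i,P)-b(i) \tag{5}$$

*holds at $v$ after Step 2, and also after Step 4 if $\tau_v\in P$.*

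*Proof.* Condition on the clocks and on $b=b(i)$. We may assume $c_v(i,P)\ge b$. Choose a path that attains $c_v(i,P)$, and regard an increment of size $\Delta$ as $\Delta$ units with a common stamp. Let $X$ consist of the first $\lceil b\rceil$ units on the path that are added to $i$ and stamped in $P$. Write $x(I)$ for the number of units of $X$ stamped in a set $I$.

Call a unit with stamp $z$ *late* if some cell $Q$ with $z\in Q\subseteq P$ satisfies

$$x(Q\cap[z,\infty))<\frac{x(Q)}{2(n+1)}.$$

A given cell $Q$ makes at most $x(Q)/(2(n+1))$ units late. Cells have at most $n+1$ different lengths, so at least $|X|/2\ge b/2$ units are not late.

Let $\mu$ be the distribution of the stamp of a uniformly chosen unit that is not late, and apply Lemma 1(b) to $t_i$. The resulting point $z$ has $\mu(\{z\})>0$, so it is the stamp of such a unit. For every cell $Q$ with $z\in Q\subseteq P$ we obtain

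$$x(Q\cap[z,\infty))\ge\frac{x(Q)}{2(n+1)}\ge\frac{b\,\mu(Q)}{4(n+1)}\ge\frac{b\,t_i(Q)}{4(n+1)}. \tag{6}$$

Now follow the path from the increment stamped $z$. We claim that, for every cell $Q\subseteq P$ containing both $z$ and the current clock, $\hat c(i,Q)$ is at least the total added to $i$ on this part of the path.

Such a cell contains all intermediate clock values. Its counter therefore receives each of these increments and is not discarded, and a merge cannot decrease it. So Steps 1–3 preserve the claim.

Consider Step 4 at a node $w$ of this part of the path with $\tau_w\in P$. We have $\tau_w>z$. Let $Q$ be the smallest cell containing both $z$ and $\tau_w$. Then $z\in Q^-$, and $Q^-$ lies entirely before $\tau_w$. Later increments on the path have stamps at least $\tau_w$, so every unit of $X$ stamped in $Q^-\cap[z,\infty)$ has already been counted. By (6) applied to $Q^-$, we have $\hat c(i,Q)\ge\theta_i(Q)$. Thus $i$ is not removed, and the claim follows.

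Finally, take $Q=P$. The only units missed are those stamped before $z$, and there are at most $\lceil b\rceil-1<b$ of them. $\square$

### 3.3 Controlling the Clock

Define the *load* of a cell $Q$ at node $v$ by

$$L_v(Q)=\sum_i\min\{1,\ c_v(i,Q)^2/|Q|\}.$$

Step 3 is designed to end a cell when its load becomes large. Since the clock tables determine the clock, we must justify the independence assumed in Lemma 2.

**Lemma 3.** *With probability at least $1-\delta$, the following hold at every node $v$.*

*(a) Every table whose cell contains $\tau_v^-$ satisfies the conclusion of Lemma 2 for all items.*

*(b) A cell that fires at $v$ has load greater than $\Lambda$. Every cell containing $\tau_v$ has load less than $16\Lambda$.*

*(c) After Step 4, every table lists at most $T=O(\epsilon^{-2}n^8)$ items.*

*Proof.* Fix a table with cell $P$. If it is a clock table, define its *muted run* to be the execution of the whole history in which $P$ is never allowed to fire. If it is an answer table, its muted run is the actual run. In the muted run, all clocks, and hence all counts $c_v$, are independent of the random choices of this table.

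Condition on these clocks and fix $v$. We list three kinds of bad events in the muted run. Each individual event has probability at most $e^{-\Lambda}$.

*Inaccurate counters.* Here $\tau_v^-\in P$ and a given item violates Lemma 2.

*An inaccurate test.* Here $\tau_v^-\in P$, and one of the following occurs:

* $L_v(P)\le\Lambda$, but at least $8\Lambda$ items have $c_v(i,P)\ge b(i)$;
* $L_v(P)\ge16\Lambda$, but fewer than $8\Lambda$ items have $c_v(i,P)\ge2b(i)$.

This event concerns clock tables only. For these, and for every integer $c\ge0$,

$$\mathbb P\{c\ge2b(i)\}=\min\{1,c^2/|P|\},\qquad \mathbb P\{c\ge b(i)\}=\min\{1,4c^2/|P|\}.$$

The tolerances are independent, so (2) gives the required bound.

*Overflow.* Here $\tau_v\in P$ and every cell containing $\tau_v$ has load at most $16\Lambda$, but more than $T$ items survive Step 4. By (4), a surviving item has $c_v(i,Q)\ge\theta_i(Q)$ for some cell $Q$ with $\tau_v\in Q\subseteq P$. These latter events are independent over the items. Markov's inequality, Lemma 1(a) and (3) give

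$$\mathbb P\{c_v(i,Q)\ge\theta_i(Q)\}\le A'\min\{1,c_v(i,Q)^2/|Q|\},\qquad A'=128(n+1)^3A\epsilon^{-2}.$$

The expected number of such items is thus at most $16(n+1)\Lambda A'$. We take $T$ to be twice this quantity and apply (2).

The clock rises by at most $2^n+1$ per node, so at most $7m2^n$ tables can ever exist. There are at most $N+2$ bad events for each table and node. By the choice of $n$, their total probability is at most

$$7m2^n\cdot m\cdot3N\cdot e^{-2n}\le21m^2N2^{-n}\le\delta.$$

Assume that none occurs, and return to the actual run. If $\tau_v^-\in P$, then $P$ has not fired at any proper ancestor of $v$. By induction, the actual and muted runs agree on those ancestors and through Step 2 at $v$. If $\tau_v\in P$, then $P$ has fired neither at $v$ nor at an ancestor, and the runs agree through Step 4. This proves (a).

By (4) and (5), the number of items counted for $P$ in Step 3 lies between

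$$\#\{i:c_v(i,P)\ge2b(i)\}\quad\text{and}\quad\#\{i:c_v(i,P)\ge b(i)\}.$$

Hence a cell that fires has load greater than $\Lambda$, and a tested cell that does not fire has load less than $16\Lambda$. A cell containing $\tau_v$ either was tested and did not fire, or lies entirely after $\tau_v^-$ and has load zero. This proves (b). Part (c) follows from (b) and the absence of overflow. $\square$

It remains to show that the jumps do not make the clock too large. One cannot simply add up the loads of the cells that fire, because different items attain their counts on different paths, and these paths need not concatenate. We use random weights to select a single path for each jump.

**Lemma 4.** *If the conclusions of Lemma 3 hold, then $\tau_v\le2(n+1)\|f_v\|_2^2$ at every node $v$.*

*Proof.* Fix such a run. For the analysis only, draw independent weights $Y(i)=2^n/\xi(i)$, with $\xi(i)$ uniform on $\{1,\dots,2^n\}$. Then $Y(i)\ge1$ and $\mathbb EY(i)\le n+1$. Also, for every cell $P$ and integer $c\ge0$,

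$$\mathbb P\{Y(i)c^2\ge|P|\}=\min\{1,c^2/|P|\}.$$

Suppose that the clock jumps to the end of $P$ at node $v$. Call $i$ a *witness* if $Y(i)c_v(i,P)^2\ge|P|$. There is no witness with probability at most $e^{-L_v(P)}\le e^{-\Lambda}$. So, with probability at least $1-me^{-\Lambda}>1/2$, every jump has a witness.

On this event, we show by induction that

$$\Phi_v:=\sum_iY(i)f_v(i)^2\ \ge\ \tau_v\qquad\text{for all }v.$$

An increment raises $\Phi$ by at least one. After a merge, $\Phi$ is at least its value at either parent. Therefore $\Phi_v\ge\tau_v^-$.

If the clock then jumps to the end of $P$, take a witness $i$ and a path attaining $c=c_v(i,P)$. The first increment on this path that is stamped in $P$ is applied to a node $u$ with $\tau_u\in P$. Since $f_v\ge f_u+ce_i$,

$$\Phi_v\ge\Phi_u+Y(i)c^2\ge\tau_u+|P|\ge\tau_v.$$

For a fixed $v$, Markov's inequality gives $\Phi_v\le2(n+1)\|f_v\|_2^2$ with probability at least $1/2$. Some choice of the weights thus satisfies both inequalities. $\square$

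### 3.4 Estimating the Largest Components

To answer point queries at $v$, take the shortest cell $P=[0,2^j)$ containing $\tau_v$. Let $\hat f_v(i)$ be the counter $\hat c(i,P)$ in its answer table.

**Theorem 1.** *There is a sketch of $O(\epsilon^{-2}\log^{11}(mNM/\delta))$ bits such that, for every fixed history, with probability at least $1-\delta$,*

$$f_v(i)-\epsilon\|f_v\|_2\le\hat f_v(i)\le f_v(i)\qquad\text{for all nodes }v\text{ and items }i.$$

*Proof.* Assume the conclusions of Lemma 3. Since $\|f_v\|_2\le mM$, Lemma 4 gives $\tau_v<2^n$, so the cell $P$ exists. If $\tau_v=0$, then $f_v=0$ and there is nothing to prove. Otherwise

$$|P|\le2\tau_v\le4(n+1)\|f_v\|_2^2,$$

so the tolerance of the answer table is at most $\epsilon\|f_v\|_2$. As $c_v(i,P)=f_v(i)$, the estimates follow from (4) and (5).

At most $2(n+1)$ tables exist at a time. Each lists $O(\epsilon^{-2}n^8)$ items, and an item with its counters takes $O(n^2)$ bits. To make the space bound unconditional, the sketch reports failure if a table exceeds $T$ items after Step 4. $\square$

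### 3.5 Estimating Norms

Multiplying each component by a fixed positive weight commutes with both operations. We can therefore apply Theorem 1 to the signal scaled by Fréchet weights, whose largest component is the register (1).

**Theorem 2.** *Fix $\alpha>0$. There is a sketch of $\tilde O(\epsilon^{-2}N_\alpha)$ bits that, for every fixed history, with probability at least $1-\delta$ returns at all nodes $v$ a value $\hat E_v$ with*

$$(1-\epsilon)E(f_v)\le\hat E_v\le E(f_v).$$

*Proof.* Put $\ell=\ln(8m/\delta)$, $a=\ell^{-1/\alpha}$ and $\Gamma=6\ell(1+\ln N)N_\alpha$. Fix a node with $f_v\ne0$, and let $y_i=f_v(i)Z(i)/\|f_v\|_\alpha$.

By max-stability, $\max_iy_i$ is standard $\alpha$-Fréchet, so it is less than $a$ with probability $e^{-\ell}$. Using $\mathbb P\{Z(i)>x\}\le x^{-\alpha}$, we also have

$$\mathbb E\sum_i\min\{1,y_i^2/a^2\}\le\int_0^1\min\{N,\ell x^{-\alpha/2}\}\,dx\le\ell N_\alpha\int_0^1\min\{N,1/x\}\,dx=\Gamma/6.$$

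By (2), this sum exceeds $\Gamma$ with probability at most $e^{-\Gamma/6}\le e^{-\ell}$. When $\max_iy_i\ge a$, the sum is at least $\|y\|_2^2/\max_iy_i^2$. Hence, with probability at least $1-\delta/4$,

$$\|f_vZ\|_2\le\sqrt\Gamma\,E(f_v)\qquad\text{for all }v. \tag{7}$$

Let $H=(8N/\delta)^{1/\alpha}$. With probability at least $1-\delta/4$, all $Z(i)$ lie in $[1/H,H]$, and we clip them to this interval otherwise. Put $q=2H/\epsilon$ and $w(i)=\lfloor qZ(i)\rfloor$. Then

$$(1-\epsilon/2)Z(i)\le w(i)/q\le Z(i).$$

Multiply every increment to $i$ by $w(i)$. This gives a history with signals $wf_v$ and increments at most $MqH$. Apply Theorem 1 to it with independent random bits, accuracy $\epsilon/(2\sqrt\Gamma)$ and failure probability $\delta/2$.

Let $\hat E_v$ be the largest point estimate divided by $q$. It is at most $E(f_v)$. Rounding loses at most $\epsilon E(f_v)/2$, and by (7) the point estimates lose at most the same amount. $\square$

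The median estimator of [18] can now be applied to these registers, at a total cost proportional to $\epsilon^{-4}$. Keeping most registers at low accuracy reduces the cost to $\epsilon^{-2}$.

**Theorem 3.** *Fix $\alpha>0$. There is a sketch of $\tilde O(\epsilon^{-2}N_\alpha)$ bits that, for every fixed history, with probability at least $1-\delta$ estimates $\|f_v\|_\alpha$ within a factor $1\pm\epsilon$ at all nodes $v$.*

*Proof.* One extra bit records whether a signal is zero. For $f=f_v\ne0$, the variable $\alpha\ln(E(f)/\|f\|_\alpha)$ has the standard Gumbel law. Thus

$$\mathbb E\ln E(f)=\ln\|f\|_\alpha+\gamma/\alpha,$$

where $\gamma$ is Euler's constant.

Let $J=\lceil\log_2(8/\epsilon)\rceil$. For $1\le j\le J$, let $X_j$ be the logarithm of the estimate from Theorem 2 with accuracy $2^{-j}$. For the analysis, replace $X_j$ by $\ln E(f)$ whenever that estimate violates its guarantee. Then $0\le\ln E(f)-X_j\le2^{1-j}$ always holds. Write

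$$\mathbb EX_J=\mathbb EX_1+\sum_{j=1}^{J-1}\mathbb E(X_{j+1}-X_j).$$

We estimate each of these $J$ terms by an average of independent copies, to within $\epsilon/(4J)$ and with failure probability $\delta/(2mJ)$. Within one copy of a difference, the two sketches use the same Fréchet weights, so $|X_{j+1}-X_j|\le2^{1-j}$. By Hoeffding's inequality,

$$O\big(1+4^{-j}J^2\epsilon^{-2}\log(mJ/\delta)\big)$$

copies suffice, and each takes $\tilde O(4^jN_\alpha)$ bits.

The variable $X_1-\ln\|f\|_\alpha$ differs by at most one from a Gumbel variable divided by $\alpha$, so it has exponential tails. By Bernstein's inequality, $O(J^2\epsilon^{-2}\log(mJ/\delta))$ copies suffice for the first term.

The total space is $\tilde O(\epsilon^{-2}N_\alpha)$. Run all the component sketches with a common failure probability, equal to $\delta/2$ divided by their number. Then, with probability at least $1-\delta/2$, none of the replacements above takes place.

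The sampling error is at most $\epsilon/4$, and the bias is at most $2^{1-J}\le\epsilon/4$. Subtracting $\gamma/\alpha$ and exponentiating gives $\|f\|_\alpha$ within a factor $e^{\pm\epsilon/2}$. $\square$

The power of $N$ in Theorem 3 is optimal. For $\alpha>2$, a one-pass constant-factor estimate needs $\Omega(N^{1-2/\alpha})$ bits even without merges [7]. For $\alpha\le2$ and $\epsilon\ge N^{-1/2}$, the power of $\epsilon$ is also optimal. Indeed, merging unit vectors counts distinct elements, which needs $\Omega(\epsilon^{-2})$ bits [21].

### 3.6 Estimating Distances and Nested Aggregates

The distance used in [18] satisfies

$$\|f^\alpha-g^\alpha\|_1=2\|f\vee g\|_\alpha^\alpha-\|f\|_\alpha^\alpha-\|g\|_\alpha^\alpha.$$

For two signals of a history, one further merge and Theorem 3 estimate it with additive error $O(\epsilon)\|f\vee g\|_\alpha^\alpha$, where the constant depends on $\alpha$.

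Although we do not add finished sketches, we can evaluate sums of maxima as they are read. Suppose that a stream presents a bracketed expression from left to right. Its leaves are tuples $(i,\Delta)$, and each opening bracket announces a sum or a maximum of any number of operands.

**Theorem 4.** *For a fixed expression of length at most $m$ and nesting depth at most $d\ge1$, the guarantees of Theorems 1–3 for its value can be obtained in one pass, with the space multiplied by $O(d)$.*

*Proof.* We describe recursively how to turn a sketch of $g$ into a sketch of $g+h$ while reading an expression for $h$. A leaf is an increment. For a sum, process the operands one after another. For a maximum, use the identity

$$g+\bigvee_jh_j=\bigvee_j(g+h_j).$$

Keep the sketch of $g$, process each operand on a copy of it, and merge the results as they are completed. Each open bracket needs at most two stored sketches. Starting from $g=0$, this procedure generates a fixed history with $O(m)$ nodes. $\square$

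As an example that reuses signals, let $g_j(i)$ be the total traffic of address $i$ in its $j$ busiest intervals, with $g_0=0$. A new interval with totals $f_s$ gives

$$g_j^{\rm new}=g_j\vee(g_{j-1}+f_s).$$

We apply its packets to copies of the sketches of $g_0,\dots,g_{r-1}$, and merge when the interval ends. Thus $O(r)$ sketches estimate the norms and largest components of $g_r$ directly from the time-ordered packets. The case $r=1$ is the dominant signal.

## 4 Comparison with the Count-Min Sketch

The natural alternative is the Count-Min sketch [11], merged by taking maxima of counters. A similar compression of vector clocks appears in [20]. By induction over the history, each counter lies between the largest component in its bucket and the sum of the components in that bucket. With $w$ counters per row and logarithmically many rows, the error is therefore $O(\|f\|_1/w)$. Since $\|f\|_1$ can be as large as $N^{1-1/\alpha}\|f\|_\alpha$ for $\alpha>1$, this leads to the factor $N^{1-1/\alpha}$ quoted earlier.

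The loss is real. Take a signal built by increments, with one component equal to $\sqrt N$ and all others equal to $1$. A typical counter is about $N/w$, so an error small relative to $\|f\|_2$ needs $w=\Omega(\sqrt N)$. More generally, Indyk, Narayanan and Woodruff [15] show that sketches which never underestimate cannot match CountSketch. Our sketch errs in the opposite direction.

Ordinary sample-and-hold also underestimates, but merges interfere with its sampling. A small item repeated in many branches receives a fresh chance in each, while a large item may appear in only one branch at each stage. Our thresholds depend on the item and the cell, and are the same in all branches. The probability of retaining an item is therefore bounded in terms of its counts $c_v(i,Q)$, regardless of how many branches attain them.

## 5 Implementation Issues

The walks of Lemma 1 need not be stored. Let $a_k(Q)$ be the number of walks of generation $k$ that visit $Q$. Those that visit the parent cell split between its halves by a binomial draw, and for $k\ge1$ another $Ra_{k-1}(Q)$ start at $Q$. A threshold can thus be regenerated from the shared random bits with $O(n^2)$ binomial draws along one chain of cells. An increment of size $\Delta$ is a single operation, since it is divided into units only in the proof of Lemma 2.

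We have not optimized the constants or the power of the logarithm in Theorem 1, and we have run no experiments. The improvement is asymptotic. When the totals $f_s(i)$ are available and only maxima are needed, the original max-stable sketch is much simpler and smaller.

## 6 Conclusion

For histories chosen independently of the shared random bits, a single sketch can support increments and pointwise maxima in any order. Up to polylogarithmic factors, it has the point-query accuracy and size of CountSketch. It also maintains the max-stable sketch approximately and estimates every $F_\alpha$-norm with the optimal power of $N$. We leave open whether the dependence on $\log m$ can be removed when the signals stay bounded, and how far the logarithmic factors can be reduced.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

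[2] A. Andoni. High frequency moments via max-stability. In *ICASSP*, 2017.

[3] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[4] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

[5] V. Braverman, S. R. Chestnut, N. Ivkin, and D. P. Woodruff. Beating CountSketch for heavy hitters in insertion streams. In *STOC*, 2016.

[6] V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. In *APPROX*, 2013.

[7] A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In *CCC*, 2003.

[8] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[9] E. Cohen and O. Geri. Sampling sketches for concave sublinear functions of frequencies. In *NeurIPS*, 2019.

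[10] G. Cormode and S. Muthukrishnan. Estimating dominance norms of multiple data streams. In *ESA*, 2003.

[11] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[12] G. Cormode and S. Muthukrishnan. Space efficient mining of multigraph streams. In *PODS*, 2005.

[13] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[15] P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. In *SODA*, 2022.

[16] R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. In *PODS*, 2024.

[17] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, 2002.

[18] S. A. Stoev, M. Hadjieleftheriou, G. Kollios, and M. S. Taqqu. Norm, point, and distance estimation over multiple signals using max-stable distributions. In *ICDE*, 2007.

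[19] S. A. Stoev and M. S. Taqqu. Max-stable sketches: estimation of $\ell_\alpha$-norms, dominance norms and point queries for non-negative signals. Technical report, 2006. arXiv:1005.4344.

[20] F. J. Torres-Rojas and M. Ahamad. Plausible clocks: constant size logical clocks for distributed systems. *Distributed Computing*, 12(4):179–195, 1999.

[21] D. P. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.

[22] D. P. Woodruff, S. Xie, and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
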